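# Estimating an Intrinsic Dimension Larger Than the Sample Size with D-Asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract** The intrinsic dimension (ID) of high dimension, low sample size (HDLSS) data may be defined as the number of covariance eigenvalues beyond a level $d^\gamma$. Eigenvalue methods cannot count past the sample size $n$. We show that a fixed sample determines a much larger ID as $d\to\infty$ when the loadings are independent and non-Gaussian, and we find how large. The answer jumps at $\gamma=2/3,3/4,4/5,\ldots$ and is asymptotic to $n^{r-1}/r!$, where $r=\lfloor 1/(1-\gamma)\rfloor\ge3$. For Gaussian noise and $r\ge4$, it is exactly the generic Waring rank of forms of degree $r$ in $n$ variables. For noise that merely has a bounded covariance matrix, we determine the sample size required by a large ID to within one observation.

**Key Words:** Cross-data tensor; Cumulant; HDLSS; Number of spikes; Waring rank.

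## 1. INTRODUCTION

Yata and Aoshima (2010) studied $d$-dimensional data whose leading covariance eigenvalues are $a_sd^{\alpha_s}$, and defined the ID, $k$, as the number of exponents above a given $\gamma$. They split the sample into halves $\boldsymbol X_1,\boldsymbol X_2$ and counted the large singular values of the cross-data matrix $\boldsymbol X_1^T\boldsymbol X_2$. For $\gamma>1/2$ this recovers $k$ from a fixed sample, without independence among the noise coordinates, provided that each half has more than $k$ observations. Later procedures, such as those of Jung et al. (2018) and Fortin et al. (2023), also need fewer components than observations. We ask whether this restriction is necessary.

The restriction can be removed by reading the data matrix row by row. With independent loadings, a model used for microarrays by Liebermeister (2002), the rows follow a noisy independent component model. For a fixed mixing matrix, such models can be identifiable with more sources than sensors; see Eriksson and Koivunen (2004) and Wang and Seigal (2024). Comon and Mourrain (1996) related their cumulants to sums of powers of linear forms. Moments without repeated indices were studied for mixtures by Alexandr et al. (2023). It is also known that only finitely many moments are informative at a low signal-to-noise ratio; see Wu and Yang (2020) and Bandeira et al. (2023). We use all of these ideas.

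The identifiability results do not settle our question, because here the signal in each coordinate vanishes, at a different rate for each component. A weak component might be absorbed by perturbing the strong ones, and a Jacobian computed at a fixed point does not exclude this. We prove that absorption is improbable, uniformly over the strengths and all the way up to the generic rank. We then prove matching impossibility results.

Let $n$ be the total sample size, which is fixed, and let $\boldsymbol X=(x_{ij})=[\boldsymbol x_1,\ldots,\boldsymbol x_n]$, where

$$\boldsymbol x_j=\boldsymbol B\boldsymbol f_j+\boldsymbol\varepsilon_j,\qquad \boldsymbol B=(b_{is}):d\times m,\qquad b_{is}=\sqrt{a_s}\,d^{(\alpha_s-1)/2}h_{is}.\tag{1}$$

The integer $m$ and the constants $a_s>0$ and $1\ge\alpha_1\ge\cdots\ge\alpha_m>0$ are unknown. For an integer $r\ge3$, we assume the following.

(A1) Given $\boldsymbol B$, the pairs $(\boldsymbol f_j,\boldsymbol\varepsilon_j)$ are i.i.d. with mean zero, and $\boldsymbol f_j$ and $\boldsymbol\varepsilon_j$ are uncorrelated. The score $\boldsymbol f_j$ has identity covariance and a density that depends on neither $d$ nor $\boldsymbol B$. The eigenvalues of $\boldsymbol\Psi=E(\boldsymbol\varepsilon_j\boldsymbol\varepsilon_j^T\mid\boldsymbol B)$ are bounded by a constant.

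(A2) The $h_{is}$ are independent, and $h_{is}$ has an unknown law $F_s$ with mean 0, variance 1 and a finite moment of order $2r$.

(A3) The $r$th cumulant $\kappa_r(F_s)$ is nonzero for $s\le k$, where $k=\#\{s:\alpha_s>\gamma\}$.

Let $\boldsymbol H=(h_{is})$. Since $d^{-1}\boldsymbol H^T\boldsymbol H\to\boldsymbol I_m$ in probability, $\boldsymbol\Sigma=\boldsymbol B\boldsymbol B^T+\boldsymbol\Psi$ has $m$ eigenvalues $a_sd^{\alpha_s}\{1+o_p(1)\}$, and its other eigenvalues are bounded. Thus $k$ is the ID of Yata and Aoshima. As in their setting, the noise coordinates may depend on one another and on the scores. Our additional assumptions are the structure of the loadings, the density of the scores, and $\alpha_1\le1$. Probabilities include the randomness of $\boldsymbol B$. By *Gaussian noise* we mean that the $\boldsymbol\varepsilon_j$ are $N(\boldsymbol 0,\sigma^2\boldsymbol I_d)$, independently of the scores and loadings, with $\sigma$ unknown.

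Section 2 gives the estimators, Section 3 their optimality, and Section 4 some numerical values. The proofs are in the appendix.

## 2. ESTIMATION OF ID

We call $\hat k$ consistent if $P(\hat k=k)\to1$ as $d\to\infty$. We first record two situations in which the sample size is a real barrier.

**Proposition 2.1.** *Let $0<\gamma<\alpha\le1$, and let $F$ have bounded support, mean 0 and variance 1. Consider (1) with $a_s=1$, $\alpha_s=\alpha$, $F_s=F$, and standard Gaussian scores and noise. An estimator cannot be consistent for both $k=m=n$ and $k=m=n+1$ if*

(I) *it is a function of $\boldsymbol X^T\boldsymbol X$; or*

(II) *$\alpha<2/3$.*

Part (I) covers all methods based on the dual covariance matrix or on cross-data matrices. To go further, we multiply $r$ observations at a time. Define

$$\hat T_{j_1\cdots j_r}=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{A\in\pi}\Big(d^{-1}\sum_{i=1}^d\prod_{l\in A}x_{ij_l}\Big),\tag{2}$$

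where $\pi$ runs over the partitions of $\{1,\ldots,r\}$. This is a joint cumulant of the empirical distribution of the rows. The *cross-data tensor* $\hat{\boldsymbol T}\in\mathbb R^N$, $N=\binom nr$, consists of the entries with $j_1<\cdots<j_r$. For $\boldsymbol u\in\mathbb R^n$, let $\phi(\boldsymbol u)=(u_{j_1}\cdots u_{j_r})\in\mathbb R^N$ over the same indices. Put $\mathcal C_0=\{\boldsymbol 0\}$ and

$$\mathcal C_s=\Big\{\sum_{l=1}^sc_l\phi(\boldsymbol u_l):c_l\in\mathbb R,\ \boldsymbol u_l\in\mathbb R^n\Big\},\qquad \rho_s(\boldsymbol T)=\inf_{\boldsymbol T'\in\mathcal C_{s-1}}\|\boldsymbol T-\boldsymbol T'\|.$$

The numbers $\rho_1\ge\rho_2\ge\cdots$ take the place of singular values. Let $D_s$ be the maximum rank of the $N\times ns$ Jacobian matrix $[\phi'(\boldsymbol u_1),\ldots,\phi'(\boldsymbol u_s)]$, with $D_0=0$. The *generic rank* $G=G(n,r)$ is the least $s$ with $D_s=N$. We define

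$$\hat k=\#\{s\le G:\rho_s(\hat{\boldsymbol T})\ge\delta\log d\},\qquad \delta=d^{r(\gamma-1)/2}.\tag{3}$$

**Theorem 2.1.** *Assume (A1)–(A3), $n\ge r$ and $1-1/r\le\gamma<1$. Then $\hat k\to\min\{k,G(n,r)\}$ in probability as $d\to\infty$. Moreover, for $s\le\min\{k,G(n,r)\}$,*

$$1+\frac2r\log_d\rho_s(\hat{\boldsymbol T})=\alpha_s+O_p(1/\log d).$$

Under Gaussian noise, repeated indices can be used too. In the *full version*, $\hat{\boldsymbol T}$ and $\phi$ have all entries with $j_1\le\cdots\le j_r$, so that $N=\binom{n+r-1}r$. We write $W(n,r)$ for the resulting generic rank, which is the generic Waring rank.

**Theorem 2.2.** *Under Gaussian noise, Theorem 2.1 holds for the full version and every $n\ge2$, with $W(n,r)$ in place of $G(n,r)$.*

The theorem of Alexander and Hirschowitz (1995) states that, for $r\ge3$,

$$W(n,r)=\Big\lceil\frac1n\binom{n+r-1}r\Big\rceil,\tag{4}$$

except that $W$ is larger by one for $(n,r)=(3,4),(4,4),(5,4),(5,3)$. In the appendix we deduce from known results that

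$$\frac1n\binom nr\le G(n,r)\le\frac1n\binom nr+n\quad(n>r),\qquad G(n,3)=\Big\lceil\frac1n\binom n3\Big\rceil\quad(n\ge3,\ n\ne5).\tag{5}$$

**Remark 1.** Computing $\rho_s$ is a nonconvex problem, although its size does not depend on $d$. In a smaller range one can use the usual matrix unfolding. Split the sample into groups of sizes $n_1,n_2$, write $r=r_1+r_2$, and arrange in a matrix the entries of $\hat{\boldsymbol T}$ having $r_l$ indices in group $l$. By (7) below, this matrix is $\boldsymbol U_1\mathrm{diag}(t_1,\ldots,t_k)\boldsymbol U_2^T+O_p(\delta)$, where the columns of $\boldsymbol U_l$ are vectors of distinct monomials in the scores. Both $\boldsymbol U_l$ have rank $k$ almost surely if $k\le\min_l\binom{n_l}{r_l}$. The number of singular values above $\delta\log d$ is then consistent.

The same method applies when each spike is produced by a small group of coordinates.

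**Corollary 2.1.** *Replace the loadings in (1) by $b_{is}=\sqrt{a_s}\,\xi_{is}h_{is}$, where $\alpha_1<1$ and the $\xi_{is}$ are independent Bernoulli$(d^{\alpha_s-1})$ variables, independent of $\boldsymbol H$. Assume (A1)–(A2) with an even $r\ge4$, let $1/2\le\gamma<1$, and take $\delta=d^{\gamma-1}$ in (3). Then the assertions about $\hat k$ in Theorems 2.1 and 2.2 hold.*

Here $\gamma$ does not restrict $r$. If the $F_s$ have all moments, the choice $n=2r$ shows that $\{1+o(1)\}\log_2K$ observations suffice for all $k\le K$.

## 3. LARGEST ESTIMABLE ID

We return to (1). Fix $\gamma\in[2/3,1)$ and let $r=\lfloor1/(1-\gamma)\rfloor$. Let $K(n,\gamma)$ be the supremum of the integers $K$ for which some estimator is consistent in every model satisfying (A1)–(A3) with $k\le K$. Define $K^*(n,\gamma)$ in the same way for the models with Gaussian noise. Any sequence of measurable functions of $\boldsymbol X$ is allowed, and the convergence need not be uniform.

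**Theorem 3.1.**

(I) *If $r\ge4$ and $n\ge2$, then $K^*(n,\gamma)=W(n,r)$.*

(II) *If $n\ge r\ge4$ and $\binom nr\ge n\binom n2$, then $K(n,\gamma)=G(n,r)$.*

(III) *If $r=3$ and $n\ge3$, then*

$$G(n,3)\le K(n,\gamma)\le G(n+1,3),\qquad W(n,3)\le K^*(n,\gamma)\le W(n+1,3).$$

The condition in (II) holds for all large $n$; for $r=4$ it is $n\ge17$. Part (III) leaves a gap of one observation.

**Corollary 3.1.** *Let $\nu$ be the least $n$ with $\binom nr>n(K-1)$. For all sufficiently large $K$, the least sample size permitting consistent estimation of every $k\le K$ is $\nu-1$ or $\nu$. In particular, it is asymptotic to $(r!\,K)^{1/(r-1)}$. Under Gaussian noise with $r\ge4$, it is exactly $\nu-r$.*

Thus, for $r\ge4$, knowing that the noise is Gaussian saves at most $r$ observations, however large the ID is.

**Remark 2.** The impossibility in (II) is proved with loadings whose cumulants of orders $3,\ldots,r-1$ vanish. Excluding such loadings gains little. If all cumulants of orders $3,\ldots,r$ are required to be nonzero, Lemmas 4 and 5(b) bound the largest estimable ID by $G(n+1,r)$ for all large $n$.

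## 4. EXAMPLE

Yata and Aoshima used 30 observations in their simulation, for which their Theorem 2.2 covers $k\le14$. For $n=30$, Theorem 3.1 with (4) and (5) gives the following values.

| $\gamma$ | $r$ | $K(30,\gamma)$ | $K^*(30,\gamma)$ |
|---|---|---|---|
| $[2/3,3/4)$ | 3 | 136 to 145 | 166 to 176 |
| $[3/4,4/5)$ | 4 | 914 to 943 | 1364 |
| $[4/5,5/6)$ | 5 | 4751 to 4780 | 9276 |

At the other extreme, $K^*(2,\gamma)=\lfloor r/2\rfloor+1$ for $r\ge4$. With $\gamma=0.9$ and Gaussian noise, two observations determine every ID up to 6, and no estimator always separates 6 from 7. These are limits as $d\to\infty$; we make no claim about accuracy at a particular $d$.

## APPENDIX

Write $[\boldsymbol f_1,\ldots,\boldsymbol f_n]=\boldsymbol Z=[\boldsymbol z_1,\ldots,\boldsymbol z_m]^T$. By (A1), $\boldsymbol Z$ is independent of $\boldsymbol B$ and has a fixed density. We treat the cross-data and full versions together, writing $R=R(n,r)$ for $G(n,r)$ or $W(n,r)$, respectively. The full version is used only with Gaussian noise. Constants $C$ may change from line to line.

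Put $e_s=D_s-D_{s-1}$. The vectors $\phi(\boldsymbol u)=r^{-1}\phi'(\boldsymbol u)\boldsymbol u$ span $\mathbb R^N$. Hence $e_s\ge1$ for $s\le R$, and $e_1+\cdots+e_R=N$.

**Lemma 1.** *Assume (A1). Suppose that the $b_{is}$ are independent and identically distributed in $i$ for each $s$, that the columns of $\boldsymbol B$ are independent, and that $E(b_{is}^{2r})$ is bounded in $d$. With $t_s=\kappa_r(b_{1s})$,*

$$\hat{\boldsymbol T}=\sum_{s=1}^mt_s\phi(\boldsymbol z_s)+O_p(d^{-1/2}).$$

*Proof.* Consider the cross-data version, and let $y_{ij}=\sum_sb_{is}z_{sj}$. For a set $S$ of at most $r$ indices, expand

$$d^{-1}\sum_i\Big(\prod_{j\in S}x_{ij}-\prod_{j\in S}y_{ij}\Big).$$

The result is a bounded number of terms. Each is a monomial in $\boldsymbol Z$, which is $O_p(1)$, times a factor $Q=d^{-1}\sum_iw_i\prod_{j\in A}\varepsilon_{ij}$. Here $\emptyset\ne A\subset S$, and $w_i$ is a monomial of degree less than $r$ in $b_{i1},\ldots,b_{im}$. By conditional independence of the observations,

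$$E(Q^2\mid\boldsymbol B)=d^{-2}\sum_{i,i'}w_iw_{i'}(\Psi_{ii'})^{|A|}\le Cd^{-2}\sum_iw_i^2.$$

The inequality holds because an entrywise power of $\boldsymbol\Psi$ is a principal submatrix of the corresponding Kronecker power. Thus $Q=O_p(d^{-1/2})$.

Given $\boldsymbol Z$, the rows $(y_{i1},\ldots,y_{in})$ are i.i.d. By Chebyshev's inequality, each average in (2) therefore differs by $O_p(d^{-1/2})$ from the corresponding conditional moment of this row. Since (2) is a polynomial in these averages, it is within $O_p(d^{-1/2})$ of the conditional joint cumulant. By multilinearity and independence, that cumulant is $\sum_st_sz_{sj_1}\cdots z_{sj_r}$.

In the full version, the rows of $\boldsymbol X$ are themselves i.i.d. given $\boldsymbol Z$. The preceding paragraph applies to them, since independent Gaussian noise does not change cumulants of order $r\ge3$. $\square$

**Lemma 2.** *For $\tau_1\ge\cdots\ge\tau_R>0$, let $\mathcal E=\{\boldsymbol T:\rho_s(\boldsymbol T)<\tau_s\text{ for all }s\le R\}$. Then $\mathrm{vol}(\mathcal E)\le C\prod_{s\le R}\tau_s^{e_s}$, where $C$ depends only on $n$ and $r$.*

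*Proof.* We use the following theorem of Wongkew (1993). Let $V\subset\mathbb R^N$ be a real algebraic set of dimension at most $D$, let $\mathcal B$ be any ball of radius $a$, and let $0<b\le a$. Then the $b$-neighborhood of $V\cap\mathcal B$ has volume at most $Cb^{N-D}a^D$, where $C$ depends only on $N$ and the degrees defining $V$. By taking a maximal $b$-separated subset, we can cover $V\cap\mathcal B$ with $C(a/b)^D$ balls of radius $b$.

The set $\mathcal C_s$ is the image of a polynomial map whose Jacobian has rank at most $D_s$. It is therefore semialgebraic of dimension at most $D_s$, and its Zariski closure has the same dimension (Bochnak et al. 1998, Section 2.8). So the covering bound applies to $\mathcal C_s$ with $D=D_s$.

One ball of radius $2\tau_1$ covers $\mathcal E$. Suppose that $\mathcal E$ is covered by balls of radius $2\tau_s$, where $s<R$, and fix one of them. Each point of $\mathcal E$ in it is within $\tau_{s+1}$ of a point of $\mathcal C_s$ in the concentric ball of radius $3\tau_s$. Cover that part of $\mathcal C_s$ by $C(\tau_s/\tau_{s+1})^{D_s}$ balls of radius $\tau_{s+1}$, and double their radii. Doing so for every ball covers $\mathcal E$ by balls of radius $2\tau_{s+1}$. By induction,

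$$\mathrm{vol}(\mathcal E)\le C\tau_R^N\prod_{s<R}(\tau_s/\tau_{s+1})^{D_s}=C\prod_{s\le R}\tau_s^{e_s}.\qquad\square$$

**Lemma 3.** *Let $\boldsymbol z=(\boldsymbol z_1,\ldots,\boldsymbol z_k)$ have a density $p$, and let $\boldsymbol T=\sum_{s\le k}t_s\phi(\boldsymbol z_s)$. For $q\le\min(k,R)$,*

$$\lim_{\epsilon\downarrow0}\ \sup_{|t_1|\ge\cdots\ge|t_k|>0}P\{\rho_q(\boldsymbol T)<\epsilon|t_q|\}=0.$$

*Proof.* First let $k\ge R$. At a generic point, $[\phi'(\boldsymbol z_1),\ldots,\phi'(\boldsymbol z_s)]$ has rank $D_s$ for every $s\le R$. By successively extending a basis, choose $e_s$ columns of $\phi'(\boldsymbol z_s)$ for each $s\le R$ so that the resulting $N\times N$ determinant $\Delta(\boldsymbol z)$ is a nonzero polynomial. Write $\boldsymbol z=(\boldsymbol v,\boldsymbol w)$, where $\boldsymbol v\in\mathbb R^N$ consists of the corresponding coordinates. Then

$$|\det(\partial\boldsymbol T/\partial\boldsymbol v)|=|\Delta(\boldsymbol z)|\prod_{s\le R}|t_s|^{e_s}.$$

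Let $\Omega_L=\{\|\boldsymbol z\|\le L,\ p(\boldsymbol z)\le L,\ |\Delta(\boldsymbol z)|\ge1/L\}$. This event does not depend on the $t_s$, and $P(\Omega_L)\to1$ as $L\to\infty$.

For fixed $\boldsymbol w$, Bézout's theorem shows that each value of $\boldsymbol v\mapsto\boldsymbol T$ has at most $r^N$ preimages with nonzero Jacobian. Apply the area formula in $\boldsymbol v$ and integrate over $\|\boldsymbol w\|\le L$. For every Borel set $\mathcal E$, this gives

$$P(\boldsymbol T\in\mathcal E,\ \Omega_L)\le C_L\,\mathrm{vol}(\mathcal E)\prod_{s\le R}|t_s|^{-e_s}.\tag{6}$$

On $\Omega_L$ we have $\rho_s(\boldsymbol T)\le\sum_{l\ge s}|t_l|\,\|\phi(\boldsymbol z_l)\|<A_L|t_s|$ for a constant $A_L\ge1$. For $\epsilon\le1$, put

$$\tau_s=A_L|t_s|\quad(s<q),\qquad\tau_s=\min\{A_L|t_s|,\epsilon|t_q|\}\quad(s\ge q).$$

Both $\tau_s$ and $\rho_s$ are nonincreasing in $s$. Hence, on $\Omega_L$, the inequality $\rho_q(\boldsymbol T)<\epsilon|t_q|$ places $\boldsymbol T$ in the set $\mathcal E$ of Lemma 2. Since $e_q\ge1$, that set has volume at most $CA_L^N\epsilon\prod_{s\le R}|t_s|^{e_s}$. The strengths cancel in (6), and

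$$P\{\rho_q(\boldsymbol T)<\epsilon|t_q|\}\le P(\Omega_L^c)+C_L\epsilon.$$

Let $\epsilon\to0$ and then $L\to\infty$.

If $k<R$, append independent standard Gaussian vectors $\boldsymbol z_{k+1},\ldots,\boldsymbol z_R$ with a common coefficient $\eta\in(0,|t_k|]$. The last bound does not depend on $\eta$. As $\rho_q$ is continuous and the inequality in the event is strict, Fatou's lemma preserves the bound as $\eta\to0$. $\square$

**Proof of Theorems 2.1 and 2.2.** In Lemma 1 we have $t_s=a_s^{r/2}\kappa_r(F_s)d^{r(\alpha_s-1)/2}$. Thus $t_s=O(\delta)$ for $s>k$. Also $d^{-1/2}\le\delta$, because $\gamma\ge1-1/r$. Consequently,

$$\hat{\boldsymbol T}=\boldsymbol T+O_p(\delta),\qquad\boldsymbol T=\sum_{s\le k}t_s\phi(\boldsymbol z_s).\tag{7}$$

Each $\rho_s$ is 1-Lipschitz. For $s>k$ we have $\rho_s(\boldsymbol T)=0$, so $\rho_s(\hat{\boldsymbol T})<\delta\log d$ with probability tending to one.

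After relabelling components with equal exponents, (A3) gives $|t_1|\ge\cdots\ge|t_k|>0$ for large $d$. Let $s\le\min(k,R)$. Truncating the sum gives $\rho_s(\boldsymbol T)=O_p(|t_s|)$, and Lemma 3 gives $|t_s|/\rho_s(\boldsymbol T)=O_p(1)$. Since $|t_s|/(\delta\log d)\to\infty$, both bounds hold for $\hat{\boldsymbol T}$ as well. The two assertions follow. $\square$

**Proof of Corollary 2.1.** All moments of $b_{1s}$ of orders $1,\ldots,2r$ are $O(d^{\alpha_s-1})$. Hence Lemma 1 applies with $t_s=a_s^{r/2}d^{\alpha_s-1}\{E(h_{1s}^r)+o(1)\}$, and $E(h_{1s}^r)>0$ because $r$ is even. As $d^{-1/2}\le d^{\gamma-1}$, the preceding proof applies. $\square$

**Proof of (5).** The lower bound follows from $D_s\le ns$. For the upper bound we use Theorem 1.1 of Blomenhofer and Casarotti (2023): an irreducible invariant cone of dimension $n$ in an irreducible $N$-dimensional representation of a group has generic rank at most $N/n+n$.

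Take the Zariski closure of $\phi(\mathbb C^n)$, whose generic rank is $G$ by Terracini's lemma. It has dimension $n$, since $\phi'(1,\ldots,1)$ is the incidence matrix of $r$-sets and points, which has rank $n$ for $n>r$. It is invariant under signed permutations of $\boldsymbol u$. These act irreducibly on $\mathbb C^N$, because sign changes act on the coordinates by distinct characters and permutations are transitive on them.

For the last formula, a vector orthogonal to the columns of $\phi'(\boldsymbol u)$ is the coefficient vector of a form with zero gradient at $\boldsymbol u$. A cubic has only square-free monomials exactly when its gradient vanishes at the $n$ coordinate vectors. Any $n$ generic points can be moved to these vectors by a linear map. Thus $G(n,3)=W(n,3)-n$, and (4) gives the result. $\square$

We next construct the models for the impossibility results. Fix $r\ge2$, an exponent $\gamma<\alpha<r/(r+1)$, and a set $J$ with $\{2,r\}\subset J\subset\{2,\ldots,r\}$.

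The Gauss–Hermite rule with $r+1$ nodes has positive weights and reproduces the first $r$ moments of $N(0,1)$. Weights on these nodes correspond linearly and bijectively to moments of orders $0,\ldots,r$. Hence, for all small $c=(c_3,\ldots,c_r)$, there is a law $F_c$ on these nodes with mean 0, variance 1 and cumulants $c_3,\ldots,c_r$. For a small $\eta>0$, let $U$ consist of the $c$ with $0<c_j<\eta$ for $j\in J\setminus\{2\}$ and $c_j=0$ for $j\notin J$. We regard $U$ as an open cube in its free coordinates, and we put $c_2=1$. When $r=2$, $U$ is a single point and $F_c$ may be any bounded standardized law.

For $l\ge1$, take $m=l$, $a_s=1$, $\alpha_s=\alpha$ and $F_s=F_{\boldsymbol c_s}$, where $\boldsymbol c_s=(c_{sj})_j\in U$. The ID is then $l$. The scores and noise are as follows.

* In the full version, they are standard Gaussian.
* In the cross-data version, the $z_{sj}$ are independent and uniform on $[-\sqrt3,\sqrt3]$. Given $\boldsymbol B$ and $\boldsymbol Z$, the $x_{ij}\in\{-1,1\}$ are independent with means $(\boldsymbol B\boldsymbol Z)_{ij}$.

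The second model is well defined for large $d$, since the means tend uniformly to zero. It satisfies (A1), with $\boldsymbol\Psi$ diagonal and $1/2\le\Psi_{ii}\le1$. For unit vectors $\boldsymbol v$ we have $E\{(\boldsymbol v^T\boldsymbol x_j)^4\mid\boldsymbol B\}\le C(\|\boldsymbol B^T\boldsymbol v\|^4+1)\le C(\boldsymbol v^T\boldsymbol\Sigma\boldsymbol v)^2$, so it also meets the fourth moment condition of Yata and Aoshima.

Let $\phi_j:\mathbb R^n\to\mathbb R^{N_j}$ be the map $\phi$ in degree $j$. For $\theta=(\boldsymbol c_s,\boldsymbol z_s)_{s\le l}$ in $\Theta_l=\{U\times(-1,1)^n\}^l$, define

$$\Phi_l(\theta)=\Big(\sum_{s\le l}c_{sj}\phi_j(\boldsymbol z_s)\Big)_{j\in J}.$$

**Lemma 4.** *If the derivative of $\Phi_k$ is onto at some point of $\Theta_k$, then no estimator is consistent in all of these models with $l\in\{k,k+1\}$.*

*Proof.* Let $\beta=d^{(\alpha-1)/2}$. Given $\theta$, the rows of $\boldsymbol X$ are i.i.d., say with law $P_\theta$. The signal in a row is distributed as $\beta\boldsymbol y$, where $\boldsymbol y=\sum_sh_{1s}\boldsymbol z_s$ is bounded. We claim that

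$$\Phi_k(\theta)=\Phi_{k+1}(\theta')\quad\text{implies}\quad\|P_\theta^{\otimes d}-P_{\theta'}^{\otimes d}\|_{\mathrm{TV}}\to0.\tag{8}$$

In the cross-data version, $\Phi_l$ determines the cumulants of $\boldsymbol y$ with at most $r$ indices, all distinct. It therefore determines the corresponding moments. For $\boldsymbol x\in\{-1,1\}^n$,

$$P_\theta(\boldsymbol x)=2^{-n}E\prod_{j=1}^n(1+\beta x_jy_j).$$

Thus $P_\theta(\boldsymbol x)-P_{\theta'}(\boldsymbol x)=O(\beta^{r+1})$, and both probabilities tend to $2^{-n}$.

In the full version, $\Phi_l$ determines all moments of $\boldsymbol y$ up to order $r$. The density of $P_\theta$ relative to $N(\boldsymbol 0,\boldsymbol I_n)$ is $E\exp(\beta\boldsymbol y^T\boldsymbol x-\beta^2\|\boldsymbol y\|^2/2)$. Its $j$th Taylor coefficient in $\beta$ depends only on the moments of order $j$. By Taylor's theorem, the two densities differ by at most $C\beta^{r+1}e^{C\|\boldsymbol x\|}$. Each is at least $e^{-C-C\|\boldsymbol x\|}$.

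In both versions, therefore, $\chi^2(P_\theta,P_{\theta'})=O(\beta^{2r+2})=o(1/d)$ by the choice of $\alpha$. The $\chi^2$ divergence of the products is $\{1+o(1/d)\}^d-1\to0$, which proves (8).

Suppose now that $\tilde k$ is consistent in all the models. The score density is bounded below on $(-1,1)^{nl}$, so dominated convergence over $U^l$ gives

$$\int_{\Theta_l}P_\theta^{\otimes d}(\tilde k\ne l)\,d\theta\to0\qquad(l=k,k+1).$$

Along one subsequence of $d$, we then have $P_\theta^{\otimes d}(\tilde k=l)\to1$ for all $\theta$ in a set $\Theta_l^*$ of full measure in $\Theta_l$, for both $l$.

Let the derivative of $\Phi_k$ be onto at $\theta_0$. Append any $\boldsymbol c_{k+1}\in U$ and $\boldsymbol z_{k+1}=\boldsymbol 0$. At this point $\Phi_{k+1}$ has the value $\Phi_k(\theta_0)$, and its derivative is also onto. Near these points, both maps are coordinate projections after a smooth change of variables. By Fubini's theorem, each of $\Phi_k(\Theta_k^*)$ and $\Phi_{k+1}(\Theta_{k+1}^*)$ contains almost every point near $\Phi_k(\theta_0)$. The two images therefore meet, which contradicts (8). $\square$

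**Lemma 5.** *For $r\ge3$, the hypothesis of Lemma 4 holds in each of the following cases:*

(a) *$J=\{2,r\}$ and $k\ge\max\{R(n,r),N_2\}$;*

(b) *$J=\{2,\ldots,r\}$, $k\ge R(n+1,r)$, and $k\ge N_j$ for $2\le j\le r-2$.*

*Proof.* Let $\tilde\Phi$ be given by the same formula as $\Phi_k$, with the $\boldsymbol z_s$ and all $c_{sj}$, $j\in J$, as free real variables, including $c_{s2}$. Evaluate its derivative at $c_{sr}=1$, with the other variables generic. If $k\ge N_j$, the derivatives in $c_{1j},\ldots,c_{kj}$ span the block of degree $j$ and vanish in the other blocks.

In case (a), this supplies the block of degree 2. Modulo that block, the derivatives in the $\boldsymbol z_s$ span the block of degree $r$, since $k\ge R(n,r)$.

In case (b), it supplies the blocks of degree at most $r-2$. The entries of $(c_{s,r-1}\phi_{r-1}(\boldsymbol z_s),\phi_r(\boldsymbol z_s))$ are distinct entries of $\phi_r$ evaluated at the $(n+1)$-vector $(\boldsymbol z_s,c_{s,r-1})$. Since $k\ge R(n+1,r)$, their derivatives span the last two blocks modulo the others.

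In both cases the polynomial map $\tilde\Phi$ has full rank on a dense open set, and so at some point with all $c_{s2}>0$. Near that point it factors through the polynomial extension of $\Phi_k$, by the substitution $\boldsymbol z_s\mapsto c_{s2}^{1/2}\boldsymbol z_s$, $c_{sj}\mapsto c_{sj}c_{s2}^{-j/2}$. That extension thus has full rank somewhere, hence on a dense open set, which meets $\Theta_k$. $\square$

**Proof of Theorem 3.1.** The lower bounds on $K$ and $K^*$ are Theorems 2.1 and 2.2. Since $\gamma<r/(r+1)$, the preceding construction is available, and its models satisfy (A1)–(A3). For (III), apply Lemmas 4 and 5(b) with $k=R(n+1,3)$.

For (I) and (II), apply Lemmas 4 and 5(a) with $k=R(n,r)$. We need only check that $R(n,r)\ge N_2$. In (II) this follows from $G\ge\binom nr/n$. In (I), any $s<N_2$ points are zeros of a nonzero quadratic form $q$. The form $q(\boldsymbol u)^2u_1^{r-4}$ has zero gradient at all of them, so $D_s<N$. Hence $W(n,r)\ge N_2$. $\square$

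**Proof of Corollary 3.1.** Put $g(n)=\binom nr/n=\binom{n-1}{r-1}/r$, so that $g(\nu-1)\le K-1<g(\nu)$. Then $G(\nu,r)\ge K$, and $\nu$ observations suffice.

If $r\ge4$, then $g(n+1)-g(n)=\binom{n-1}{r-2}/r\ge n$ for large $n$. By Theorem 3.1(II) and (5),

$$K(\nu-2,\gamma)\le g(\nu-2)+\nu-2\le g(\nu-1)\le K-1.$$

If $r=3$, Theorem 3.1(III) and (5) give $K(\nu-2,\gamma)\le\lceil g(\nu-1)\rceil\le K-1$. Smaller samples also fail, because observations can be discarded. Finally, (4) reads $W(n,r)=\lceil g(n+r)\rceil$ for $n\ge6$, so the Gaussian assertion follows from Theorem 3.1(I). $\square$

**Proof of Proposition 2.1.** For (II), use Lemma 4 in the full version with $r=2$, $k=n$ and $F_c=F$. Here $\Phi_n=\boldsymbol Z^T\boldsymbol Z$, whose derivative is onto the symmetric matrices whenever $\boldsymbol Z$ is invertible.

For (I), the noise is rotation invariant. Hence the conditional law of $\boldsymbol X^T\boldsymbol X$ given $(\boldsymbol B,\boldsymbol Z)$ depends only on

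$$\boldsymbol Z^T\boldsymbol B^T\boldsymbol B\boldsymbol Z=d^\alpha\boldsymbol Y^T\boldsymbol Y,\qquad\boldsymbol Y=(\boldsymbol H^T\boldsymbol H/d)^{1/2}\boldsymbol Z,$$

and it does so in the same way in both models. The law of $\boldsymbol Y$ tends in total variation to that of $\boldsymbol Z$. So the distance between the two laws of $\boldsymbol X^T\boldsymbol X$ is asymptotically at most that between the $n\times n$ Wishart laws with $n$ and $n+1$ degrees of freedom. These laws are mutually absolutely continuous, so their distance is less than one. Consistency in both models would force it to equal one. $\square$

## BIBLIOGRAPHY

Alexander, J., Hirschowitz, A. (1995). Polynomial interpolation in several variables. *J. Algebraic Geom.* 4: 201–222.

Alexandr, Y., Kileel, J., Sturmfels, B. (2023). Moment varieties for mixtures of products. In *Proc. ISSAC 2023*. arXiv:2301.09068.

Bandeira, A. S., Blum-Smith, B., Kileel, J., Niles-Weed, J., Perry, A., Wein, A. S. (2023). Estimation under group actions: recovering orbits from invariants. *Appl. Comput. Harmon. Anal.* 66: 236–319.

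Blomenhofer, A. T., Casarotti, A. (2023). Nondefectivity of invariant secant varieties. arXiv:2312.12335.

Bochnak, J., Coste, M., Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Comon, P., Mourrain, B. (1996). Decomposition of quantics in sums of powers of linear forms. *Signal Processing* 53: 93–107.

Eriksson, J., Koivunen, V. (2004). Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Process. Lett.* 11: 601–604.

Fortin, A.-P., Gagliardini, P., Scaillet, O. (2023). Latent factor analysis in short panels. arXiv:2306.14004.

Jung, S., Lee, M. H., Ahn, J. (2018). On the number of principal components in high dimensions. *Biometrika* 105: 389–402.

Liebermeister, W. (2002). Linear modes of gene expression determined by independent component analysis. *Bioinformatics* 18: 51–60.

Wang, K., Seigal, A. (2024). Identifiability of overcomplete independent component analysis. arXiv:2401.14709.

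Wongkew, R. (1993). Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific J. Math.* 159: 177–184.

Wu, Y., Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48: 1981–2007.

Yata, K., Aoshima, M. (2010). Intrinsic dimensionality estimation of high dimension, low sample size data with d-asymptotics. *Commun. Statist. Theory Methods* 39: 1511–1521.
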